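# BEST REAL APPROXIMATIONS OF TENSORS OF ℓ-OUT-OF-k FUNCTIONS: AN ARCSINE LAW FOR ℓ ≈ k/2 AND A JUMP NEAR THE BORDER RANK

Claude

*Autonomous unpublished manuscript*

Let $m=\min\{\ell,k-\ell\}$. Vomlel showed that $m+1$ real tensors of rank one suffice to approximate the tensor of an ℓ-out-of-k function with arbitrary precision. We study what can be achieved with fewer real terms, which need not be symmetric or bounded. If $k\to\infty$, $\ell/k\to1/2$ and $r/k\to\beta<1/2$, we prove that the least relative squared Frobenius error of $r$ terms converges to $\frac2\pi\arcsin(1-\beta)$. This limit decreases only to $1/3$ before it jumps to zero. For arbitrary $\ell$ and $k$ with $m$ large, and any $\eta>0$, we prove that $m-C_\eta\sqrt{m\ln m}$ real terms leave a relative squared error of at least $1/3-\eta$, and an error of at least $1/9$ in some entry. Thus accepting a small fixed error saves only a vanishing fraction of the $m+1$ terms.

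*Keywords:* Bayesian networks, tensor rank, border rank, best low-rank approximation, symmetric tensors, Dicke states

*Classification:* 15A69, 41A46, 68T37

## 1. INTRODUCTION

A conditional probability table that is a sum of $r$ tensors of rank one can be replaced, during probabilistic inference, by an auxiliary variable with $r$ states [12]. Vomlel [13] applied this idea to the tensor $\boldsymbol A(\ell,k)$ of the function that tests whether exactly $\ell$ of its $k$ binary arguments equal one. He proved that its border rank is at most $m+1$, where $m=\min\{\ell,k-\ell\}$, and used approximations with this number of real terms. Since the resulting inference is approximate anyway, it is natural to ask how many further terms can be saved by tolerating a small error.

Earlier work mostly concerns $m+1$ or more terms. For $0<\ell<k$ the real symmetric rank is $k$ [2, 14], and approximations with adjustable accuracy are constructed in [5, 14]. Below the border rank, the standard lower bound applies the Eckart–Young theorem to a matrix formed from the tensor. Cottier and Chabaud [6] recently developed this approach for the analogous complex problem for Fock states. The square unfolding of $\boldsymbol A(m,2m)$ has nonzero singular values $\binom mj$, $j=0,\dots,m$. This shows that the border rank equals $m+1$, but the resulting bound on the relative error tends to zero as soon as $r/\sqrt m\to\infty$. No argument valid over the complex numbers can avoid this. The indicator of $x_1+\dots+x_{2m}\equiv m \pmod r$ is a sum of $r$ complex terms, and its relative error tends to zero in the same range.

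In this paper we determine the asymptotic error of the best *real* approximation when $\ell/k\to1/2$. If $r/k\to\beta<1/2$, the relative squared error tends to $\frac2\pi\arcsin(1-\beta)$. Half of Vomlel's terms therefore leave an error of about $0.54$, and 99 percent of them still leave more than $1/3$. The same curve, with $\beta=r/(2m)$, is an asymptotic lower bound for all $\ell$ and $k$ as $m\to\infty$.

These results come from a theorem about all symmetric binary tensors supported on inputs with nearly $k/2$ ones. For ranks sufficiently below $k/2$, truncation in one fixed orthonormal basis is optimal up to $o(k)$ terms and an error $o(1)$. In general, best approximations of tensors cannot be found by truncation, see [7]. Friedland and Stawiska [8] asked whether a symmetric tensor always has a symmetric best approximation of a given border rank. Our theorem gives an asymptotic positive answer for this class.

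Section 2 contains the notation and the upper bound. In Section 3 we give a quantitative way of eliminating rank-one terms. In Section 4 we prove the inequality responsible for the sharp constants. Section 5 shows that truncation is nearly optimal. We apply this to ℓ-out-of-k functions in Section 6 and to their noisy versions in Section 7. Section 8 lists what remains open.

## 2. PRELIMINARIES

A tensor of order $k$ is a mapping $\boldsymbol T:\{0,1\}^k\to\mathbb R$. Its rank is the least number of products $\boldsymbol a_1\otimes\dots\otimes\boldsymbol a_k$, with $\boldsymbol a_i\in\mathbb R^2$, whose sum is $\boldsymbol T$. We write $|x|=x_1+\dots+x_k$. A tensor is symmetric if $\boldsymbol T_x$ depends only on $|x|$. The tensor $\boldsymbol A(\ell,k)$ equals one where $|x|=\ell$ and zero elsewhere.

We put $\langle\boldsymbol T,\boldsymbol U\rangle=\sum_x\boldsymbol T_x\boldsymbol U_x$, also when $\boldsymbol U$ is complex, and denote the Frobenius norm by $\|\cdot\|$. For symmetric matrices, $P\succeq Q$ means that $P-Q$ is positive semidefinite.

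We use Hoeffding's inequality [9]. An average of $t$ independent variables, each ranging in an interval of length $L$, exceeds its expectation by $\varepsilon L$ or more with probability at most $e^{-2t\varepsilon^2}$. The same bound holds for the lower tail, and for sampling without replacement.

Let $\boldsymbol h_0=(1,1)/\sqrt2$ and $\boldsymbol h_1=(1,-1)/\sqrt2$. The tensors

$$\boldsymbol G_d=\binom kd^{-1/2}\sum_{|x|=d}\boldsymbol h_{x_1}\otimes\dots\otimes\boldsymbol h_{x_k},\qquad d=0,\dots,k,$$

form an orthonormal basis of the symmetric tensors, the Krawtchouk basis. We call $d$ the level. For complex $u,v$ we have

$$(u\boldsymbol h_0+v\boldsymbol h_1)^{\otimes k}=\sum_{d=0}^k\binom kd^{1/2}u^{k-d}v^d\,\boldsymbol G_d .\tag{1}$$

**Definition 2.1.** For a nonzero symmetric tensor $\boldsymbol T$ and $r\ge0$, the best error and the truncation error are

$$e_r(\boldsymbol T)=\inf_{rank(\boldsymbol B)\le r}\frac{\|\boldsymbol T-\boldsymbol B\|^2}{\|\boldsymbol T\|^2},\qquad \tau_r(\boldsymbol T)=\min_{a+b\le r}\ \sum_{a\le d\le k-b}\frac{\langle\boldsymbol T,\boldsymbol G_d\rangle^2}{\|\boldsymbol T\|^2}.$$

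Here $\boldsymbol B$ need not be symmetric, and $a,b$ are nonnegative integers.

Both $\sqrt{e_r}$ and $\sqrt{\tau_r}$ are distances of $\boldsymbol T/\|\boldsymbol T\|$ from fixed sets. Hence a change of $\boldsymbol T$ by $o(\|\boldsymbol T\|)$ changes them by $o(1)$.

The next lemma is the usual finite difference construction, as in [13, Theorem 4.3], applied at two points.

**Lemma 2.2.** We have $e_r(\boldsymbol T)\le\tau_r(\boldsymbol T)$, even if all rank-one terms are required to be symmetric.

Proof. By (1), for $d\le k$,

$$\lim_{\varepsilon\to0}\varepsilon^{-d}\sum_{j=0}^d(-1)^{d-j}\binom dj(\boldsymbol h_0+j\varepsilon\boldsymbol h_1)^{\otimes k}=d!\binom kd^{1/2}\boldsymbol G_d .$$

So every combination of the $a$ lowest levels is a limit of combinations of the $a$ tensors $(\boldsymbol h_0+j\varepsilon\boldsymbol h_1)^{\otimes k}$, $0\le j<a$. Exchanging $\boldsymbol h_0$ and $\boldsymbol h_1$, we obtain the $b$ highest levels from $b$ further terms. □

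## 3. ELIMINATION OF RANK-ONE TERMS

The classical substitution method (see, e. g., [1]) removes a rank-one term by contracting one coordinate with a vector orthogonal to the corresponding factor. We combine many such contractions so that their total effect on the norm is controlled. In the language of quantum information this is an adaptive measurement whose outcomes exclude terms, as in unambiguous state discrimination [10]. No facts from that theory are needed.

**Definition 3.1.** Let $\rho$ be a real positive definite $2\times2$ matrix of trace one, and let $(\boldsymbol n_j)_{j\in S}$ be a nonempty finite family of unit vectors in $\mathbb R^2$. Put

$$M(\rho)=\frac1{|S|}\sum_{j\in S}\frac{\boldsymbol n_j\boldsymbol n_j^T}{\boldsymbol n_j^T\rho\,\boldsymbol n_j}.$$

The elimination rate of the family is $\kappa(\rho)=1/\lambda_{\max}(M(\rho))$.

Since $\operatorname{tr}(\rho M(\rho))=1$ and $M(\rho)\preceq I/\lambda_{\min}(\rho)$, we have

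$$\lambda_{\min}(\rho)\le\kappa(\rho)\le1 .\tag{2}$$

The definition also gives, for $c>0$,

$$\rho\succeq c\rho'\quad\Longrightarrow\quad\kappa(\rho)\ge c\,\kappa(\rho').\tag{3}$$

Consider a real tensor $\boldsymbol B=\sum_{j=1}^r\boldsymbol a_{1j}\otimes\dots\otimes\boldsymbol a_{kj}$ with $r\ge1$. Choose real unit vectors $\boldsymbol n_{ij}$ orthogonal to $\boldsymbol a_{ij}$, and let $\kappa_i(\rho)$ be the elimination rate of $(\boldsymbol n_{ij})_{j=1}^r$.

**Lemma 3.2.** For every $\delta\in(0,1/2]$ there are $C_0$ and $k_0$ with the following property. Let $k\ge k_0$, let $\boldsymbol\varphi\in\mathbb C^2$ be a unit vector, and let $\rho=\operatorname{Re}(\boldsymbol\varphi\boldsymbol\varphi^*)$, with the real part taken entrywise. If

$$\rho\succeq\delta I\qquad\text{and}\qquad\sum_{i=1}^k\kappa_i(\rho)\ge r+C_0\sqrt{k\ln k},$$

then $|\langle\boldsymbol B,\boldsymbol\varphi^{\otimes k}\rangle|\le k^{-4}\|\boldsymbol B\|$.

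Proof. Take $C_0=14\delta^{-3/2}+4$ and $k\ge3$. By (2) we have $r\le k$. Write $\kappa_i=\kappa_i(\rho)$. For nonempty $S\subseteq\{1,\dots,r\}$, let $M_{i,S}$ and $\kappa_{i,S}$ be the matrix and the rate of $(\boldsymbol n_{ij})_{j\in S}$. Define

$$E_{i,S,j}=\frac{\kappa_{i,S}}{|S|}\cdot\frac{\boldsymbol n_{ij}\boldsymbol n_{ij}^T}{\boldsymbol n_{ij}^T\rho\,\boldsymbol n_{ij}}\quad(j\in S),\qquad E_{i,S,0}=I-\kappa_{i,S}M_{i,S},$$

and $E_{i,\emptyset,0}=I$. For fixed $i$ and $S$, these matrices are positive semidefinite and their sum is $I$.

A history is a sequence $h=(j_1,\dots,j_k)$ with $j_i\in S^{(i)}\cup\{0\}$, where $S^{(1)}=\{1,\dots,r\}$ and $S^{(i+1)}=S^{(i)}\setminus\{j_i\}$. It fails if $S^{(k+1)}\ne\emptyset$. The operators $E_h=\bigotimes_iE_{i,S^{(i)},j_i}$ are positive semidefinite and sum to the identity.

If $h$ does not fail, then $E_h$ annihilates every term of $\boldsymbol B$. So the sum $F$ of the $E_h$ over failing histories satisfies $0\preceq F\preceq I$ and $F\boldsymbol B=\boldsymbol B$. The Cauchy–Schwarz inequality gives

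$$|\langle\boldsymbol B,\boldsymbol\varphi^{\otimes k}\rangle|^2\le\|\boldsymbol B\|^2\cdot(\boldsymbol\varphi^{\otimes k})^*F\boldsymbol\varphi^{\otimes k}.\tag{4}$$

Because the vectors $\boldsymbol n_{ij}$ are real, $\boldsymbol\varphi^*E_{i,S,j}\boldsymbol\varphi=\kappa_{i,S}/|S|$ for $j\in S$. The last factor of (4) is therefore the failure probability of the following Markov chain: in step $i$, with probability $\kappa_{i,S}$, remove a uniformly random element of the current set $S$. It remains to bound this probability by $k^{-8}$.

We realize the chain by choosing a uniformly random order of removal and, independently, independent uniform variables $U_1,\dots,U_k\in[0,1]$. Let $S_t$ consist of the last $t$ elements of the order. If the current set is $S_t$ with $t\ge1$, step $i$ removes an element exactly when $U_i\le\kappa_{i,S_t}$. We use two events of high probability.

(a) For all $i$ and all $1\le t\le r$,

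$$\kappa_{i,S_t}\ge\kappa_i-\frac2\delta\sqrt{\frac{6\ln k}t}.$$

Each entry of $M_{i,S_t}$ is an average of $t$ numbers sampled without replacement from a list contained in an interval of length $1/\delta$. It deviates from its mean by more than $\delta^{-1}\sqrt{6\ln k/t}$ with probability at most $2k^{-12}$. The largest eigenvalue changes by at most twice the largest deviation of an entry. So does its reciprocal, since that eigenvalue is always at least one. Thus (a) holds except with probability $6k^{-10}$.

(b) For every integer $g$ with $\sqrt k\le g\le k$, at least $\delta g/2$ of the last $g$ variables $U_i$ are at most $\delta$.

This holds except with probability $ke^{-\delta^2\sqrt k/2}$.

Assume that (a) and (b) hold and that the chain fails. By (2), every step with $U_i\le\delta$ removes an element. Put $g_i=k-i+1$. If $g_i\ge\sqrt k$, then (b) implies $|S^{(i)}|\ge\delta g_i/2$. By (a), step $i$ then removes an element whenever

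$$U_i\le\kappa_i-7\delta^{-3/2}\sqrt{\ln k/g_i}.\tag{5}$$

So the number $X$ of indices $i$ with $g_i\ge\sqrt k$ that satisfy (5) is less than $r$.

On the other hand, $X$ is a sum of at most $k$ independent indicators, and

$$\mathbb EX\ge\sum_i\kappa_i-\sqrt k-14\delta^{-3/2}\sqrt{k\ln k}\ge r+3\sqrt{k\ln k}.$$

Hence $P(X<r)\le k^{-18}$. The failure probability is at most $6k^{-10}+ke^{-\delta^2\sqrt k/2}+k^{-18}$, which is below $k^{-8}$ for large $k$. □

## 4. AN INEQUALITY FOR TWO ELIMINATION RATES

In this section, coordinates of vectors and matrices refer to the basis $\boldsymbol h_0,\boldsymbol h_1$. For $0<y<1$ let $\rho_y=\operatorname{diag}(1-y,y)$. Inequality (2) bounds the rate at a single point $y$. The next lemma shows that the bounds at two points on opposite sides of $1/2$ add up, until their sum reaches $1/2$.

The proof adds to a quadratic form a determinant that vanishes on each summand but not on the average. This idea comes from the translation method in the theory of composites, see [11].

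**Lemma 4.1.** For every family of unit vectors as in Definition 3.1 and all $s_1,s_2\in(0,1/2)$,

$$\max\{\kappa(\rho_{s_1}),\kappa(\rho_{1-s_2})\}\ge\min\{s_1+s_2,\,1/2\}.$$

Proof. Write $P=\rho_{s_1}$, $Q=\rho_{1-s_2}$ and $\sigma=\min\{s_1+s_2,1/2\}$. Put

$$c_1=\min\{s_1,\tfrac12-s_2\},\qquad c_2=\min\{s_2,\tfrac12-s_1\}.$$

Then $c_1,c_2>0$ and $s_1+c_2=s_2+c_1=\sigma$. For $\boldsymbol u,\boldsymbol v\in\mathbb R^2$ define

$$\Psi(\boldsymbol u,\boldsymbol v)=c_1\boldsymbol u^TP\boldsymbol u+c_2\boldsymbol v^TQ\boldsymbol v+2c_1c_2\,|u_0v_1-u_1v_0| .$$

This is the maximum of two quadratic forms, one for each sign of the determinant. Since $P\succeq c_1I$ and $Q\succeq c_2I$, both forms are at least $(c_1\|\boldsymbol u\|-c_2\|\boldsymbol v\|)^2\ge0$. Hence $\Psi$ is convex.

For unit vectors $\boldsymbol u,\boldsymbol v$ we have

$$\boldsymbol u^TP\boldsymbol u=s_1+(1-2s_1)u_0^2\ge s_1+2c_2u_0^2,\qquad\boldsymbol v^TQ\boldsymbol v\ge s_2+2c_1v_1^2,$$

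and

$$1-u_0^2-v_1^2=(u_1v_0-u_0v_1)(u_1v_0+u_0v_1)\le|u_0v_1-u_1v_0| .$$

Together these give

$$\Psi(\boldsymbol u,\boldsymbol v)\ge c_1s_1+c_2s_2+2c_1c_2=(c_1+c_2)\sigma .\tag{6}$$

Now let $\boldsymbol u$ and $\boldsymbol v$ be unit eigenvectors for the largest eigenvalues of $M(P)$ and $M(Q)$. Put

$$\boldsymbol u^{(j)}=\kappa(P)\frac{\boldsymbol n_j^T\boldsymbol u}{\boldsymbol n_j^TP\boldsymbol n_j}\,\boldsymbol n_j,\qquad\boldsymbol v^{(j)}=\kappa(Q)\frac{\boldsymbol n_j^T\boldsymbol v}{\boldsymbol n_j^TQ\boldsymbol n_j}\,\boldsymbol n_j .$$

The average of $\boldsymbol u^{(j)}$ over $j$ is $\kappa(P)M(P)\boldsymbol u=\boldsymbol u$. The average of $(\boldsymbol u^{(j)})^TP\boldsymbol u^{(j)}$ is $\kappa(P)^2\boldsymbol u^TM(P)\boldsymbol u=\kappa(P)$. The same identities hold for $\boldsymbol v$ and $Q$. The vectors $\boldsymbol u^{(j)}$ and $\boldsymbol v^{(j)}$ are parallel, so their determinant is zero. By Jensen's inequality and (6),

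$$c_1\kappa(P)+c_2\kappa(Q)=\frac1{|S|}\sum_{j\in S}\Psi(\boldsymbol u^{(j)},\boldsymbol v^{(j)})\ge\Psi(\boldsymbol u,\boldsymbol v)\ge(c_1+c_2)\sigma .\qquad\square$$

For $0\le y\le1$ and real $\psi$ define

$$\boldsymbol\varphi(y,\psi)=\sqrt{1-y}\,\boldsymbol h_0+\sqrt y\,e^{\mathrm i\psi}\boldsymbol h_1,\qquad z(y,\psi)=2\sqrt{y(1-y)}\cos\psi .$$

In the standard basis, the two coordinates of $\boldsymbol\varphi$ have squared moduli $(1+z)/2$ and $(1-z)/2$.

**Lemma 4.2.** For every $\delta\in(0,1/6)$ there is $C_1$ with the following property. Let $k\ge3$, $w\ge\sqrt{k\ln k}$ and $0\le r\le k/2-C_1w$. For every real tensor $\boldsymbol B$ of order $k$ and rank at most $r$ there are $y_1,y_2\ge\delta$ with $y_1+y_2\le r/k+3\delta$ such that

$$|\langle\boldsymbol B,\boldsymbol\varphi(y,\psi)^{\otimes k}\rangle|\le k^{-4}\|\boldsymbol B\|$$

whenever $y_1\le y\le1-y_2$ and $|z(y,\psi)|\le6w/k$.

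Proof. We may assume that $\boldsymbol B\ne0$ and that $r$ is its rank. Take $C_0,k_0$ from Lemma 3.2 for $\delta/2$. Put $C'=C_0+3/\delta$ and $C_1=\max\{C'/\delta,\sqrt{k_0}\}$. The assumptions imply $w/k\le1/(2C_1)$. Hence $k\ge k_0$, $C'w/k\le\delta$ and $6w/k\le\delta$. Put

$$\sigma=\frac{r+C'w}k<\frac12,\qquad K(y)=\frac1k\sum_{i=1}^k\kappa_i(\rho_y).$$

Let $Y_1$ be the set of $s\in(0,1/2)$ with $K(s)\le\sigma$, and let $Y_2$ be the set of $s\in(0,1/2)$ with $K(1-s)\le\sigma$. By (2), all their elements are at most $\sigma$.

Let $s_1\in Y_1$ and $s_2\in Y_2$. The weights $c_1,c_2$ in the proof of Lemma 4.1 depend only on $s_1,s_2$. Averaging the last inequality of that proof over the $k$ coordinates gives

$$(c_1+c_2)\min\{s_1+s_2,1/2\}\le c_1K(s_1)+c_2K(1-s_2)\le(c_1+c_2)\sigma .$$

Since $\sigma<1/2$, it follows that $s_1+s_2\le\sigma$.

Put $y_j=\delta+\sup(Y_j\cup\{0\})$ for $j=1,2$. Then $y_1+y_2\le\sigma+2\delta\le r/k+3\delta$. Moreover $K(y)>\sigma$ on $[y_1,1-y_2]$, where for $y=1/2$ we use (2).

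Let $y,\psi$ be as in the statement, and let $\rho=\operatorname{Re}(\boldsymbol\varphi\boldsymbol\varphi^*)$. This matrix has the same diagonal as $\rho_y$ and off-diagonal entries $z/2$. As $\rho_y\succeq\delta I$,

$$\rho\succeq\Big(1-\frac{3w}{\delta k}\Big)\rho_y\succeq\frac\delta2I .$$

By (3) and $K(y)\le1$, we get $\sum_i\kappa_i(\rho)\ge kK(y)-3w/\delta>r+C_0w$. Lemma 3.2 now applies. □

## 5. OPTIMALITY OF TRUNCATION

We now prove that the construction of Lemma 2.2 cannot be substantially improved for tensors supported near $|x|=k/2$.

**Theorem 5.1** (Near optimality of truncation)**.** For every $\eta>0$ there is $C$ with the following property. Let $k\ge3$ and $w\ge\sqrt{k\ln k}$. Let $\boldsymbol T$ be a nonzero symmetric tensor with $\boldsymbol T_x=0$ whenever $\big||x|-k/2\big|>w$. Then, for $0\le r\le k/2-Cw$,

$$\tau_{r+\eta k}(\boldsymbol T)-\frac1k\ \le\ e_r(\boldsymbol T)\ \le\ \tau_r(\boldsymbol T).$$

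Proof. The upper bound is Lemma 2.2. For the lower bound, assume $\eta<1$ and $\|\boldsymbol T\|=1$. Put $\delta=\eta/6$ and take $C\ge C_1$. The assumptions force $k\ge4C^2$, so by enlarging $C$ we may suppose that $k$ is large in terms of $\eta$.

Let $rank(\boldsymbol B)\le r$. We may assume $\|\boldsymbol B\|\le2$, since otherwise $\|\boldsymbol T-\boldsymbol B\|>1$. Take $y_1,y_2$ from Lemma 4.2 and define

$$P_d(y)=\binom kdy^d(1-y)^{k-d},\qquad\chi_d=(k+1)\int_{y_1}^{1-y_2}P_d(y)\,dy .$$

Since $\int_0^1P_d=1/(k+1)$, we have $0\le\chi_d\le1$. Put $\hat T_d=\langle\boldsymbol T,\boldsymbol G_d\rangle$ and $\boldsymbol W=\sum_d\chi_d\hat T_d\boldsymbol G_d$. By (1), with $\boldsymbol\varphi=\boldsymbol\varphi(y,\psi)$,

$$\langle\boldsymbol B,\boldsymbol W\rangle=\frac{k+1}{2\pi}\int_{y_1}^{1-y_2}\!\!\int_0^{2\pi}\langle\boldsymbol B,\boldsymbol\varphi^{\otimes k}\rangle\,\overline{\langle\boldsymbol T,\boldsymbol\varphi^{\otimes k}\rangle}\,d\psi\,dy .$$

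If $|z|\le6w/k$, the first factor of the integrand has modulus at most $k^{-4}\|\boldsymbol B\|$ by Lemma 4.2. If $|z|>6w/k$, let $Z$ be a binomial variable with parameters $k$ and $(1-z)/2$. Its mean differs from $k/2$ by more than $3w$. The support condition and the Cauchy–Schwarz inequality give

$$|\langle\boldsymbol T,\boldsymbol\varphi^{\otimes k}\rangle|^2\le P(|Z-k/2|\le w)\le e^{-8w^2/k}\le k^{-8}.$$

In both cases the integrand has modulus at most $2k^{-4}$. Thus $|\langle\boldsymbol B,\boldsymbol W\rangle|\le2(k+1)k^{-4}$. Using $2\chi_d-\chi_d^2\ge\chi_d$, we obtain

$$\|\boldsymbol T-\boldsymbol B\|^2\ge2\langle\boldsymbol T-\boldsymbol B,\boldsymbol W\rangle-\|\boldsymbol W\|^2\ge\sum_d\chi_d\hat T_d^2-4(k+1)k^{-4}.\tag{7}$$

Put $a=\lceil(y_1+\delta)k\rceil$ and $b=\lceil(y_2+\delta)k\rceil$. Then $a+b\le r+5\delta k+2\le r+\eta k$. If $a\le d\le k-b$ and $y\notin[y_1,1-y_2]$, then $|d/k-y|\ge\delta$, and so $P_d(y)\le e^{-2\delta^2k}$. Hence $\chi_d\ge1-(k+1)e^{-2\delta^2k}$ for these $d$. For large $k$, the right side of (7) is therefore at least $\tau_{r+\eta k}(\boldsymbol T)-1/k$. □

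## 6. TENSORS REPRESENTING THE ℓ-OUT-OF-k FUNCTIONS

The level distribution of a nonzero symmetric tensor $\boldsymbol T$ is the probability measure on $[0,1]$ that gives mass $\langle\boldsymbol T,\boldsymbol G_d\rangle^2/\|\boldsymbol T\|^2$ to the point $d/k$. For a probability measure $\nu$ on $[0,1]$ without atoms, put

$$L_\nu(\beta)=\min\{\nu([y_1,1-y_2]):\ y_1,y_2\ge0,\ y_1+y_2\le\beta\},\qquad0\le\beta\le1 .$$

This function is continuous, since the distribution function of $\nu$ is uniformly continuous. If the level distributions of tensors $\boldsymbol T_k$ converge weakly to $\nu$, then their distribution functions converge uniformly. Consequently,

$$\tau_{\beta k}(\boldsymbol T_k)\to L_\nu(\beta)\quad\text{uniformly in }\beta\in[0,1].\tag{8}$$

Let $\nu_0$ be the arcsine law, i. e., the distribution of $\sin^2(\theta/2)$ for $\theta$ uniform on $[0,\pi]$. The first part of the next lemma is a familiar fact about beam splitters in quantum optics, cf. [4].

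**Lemma 6.1.** If $k\to\infty$ and $\ell/k\to1/2$, the level distribution of $\boldsymbol A(\ell,k)$ converges weakly to $\nu_0$. For $0\le\beta\le1/2$,

$$L_{\nu_0}(\beta)=\frac2\pi\arcsin(1-\beta).$$

Proof. Let $H$ be the sum of the $k$ operators that flip one argument of a tensor. Then $H\boldsymbol G_d=(k-2d)\boldsymbol G_d$. The tensors $\boldsymbol D_t=\boldsymbol A(t,k)/\|\boldsymbol A(t,k)\|$ are orthonormal and satisfy

$$H\boldsymbol D_t=\sqrt{(t+1)(k-t)}\,\boldsymbol D_{t+1}+\sqrt{t(k-t+1)}\,\boldsymbol D_{t-1}.$$

For $t=\ell+O(1)$ both coefficients are $k/2+o(k)$. So, for fixed $j$, the moment $\langle\boldsymbol D_\ell,(H/k)^j\boldsymbol D_\ell\rangle$ converges to $2^{-j}$ times the number of walks of length $j$ from $0$ to $0$ on $\mathbb Z$. This limit equals $\frac1\pi\int_0^\pi\cos^j\theta\,d\theta$. Thus $1-2d/k$ converges in distribution to $\cos\theta$.

Finally, $\nu_0([0,y])=\nu_0([1-y,1])=\frac1\pi\arccos(1-2y)$. This function is increasing and concave on $[0,1/2]$, so the minimum defining $L_{\nu_0}(\beta)$ is attained at $y_1=y_2=\beta/2$. □

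We can now state the main result of the paper.

**Theorem 6.2** (Arcsine law for the best error)**.** Let $k\to\infty$, $\ell/k\to1/2$ and $r/k\to\beta\in[0,1/2)$. Then

$$e_r(\boldsymbol A(\ell,k))\ \longrightarrow\ \frac2\pi\arcsin(1-\beta).$$

The conclusion also holds for $\beta=1/2$, with limit $1/3$, provided that $(k/2-r)/w\to\infty$, where $w=\max\{|\ell-k/2|,\sqrt{k\ln k}\}$. In both cases, symmetric terms achieve the same limit.

Proof. In both cases $(k/2-r)/w\to\infty$. So for each fixed $\eta\in(0,1/2)$, Theorem 5.1 applies once $k$ is large. By (8) and Lemma 6.1, all limit points of $e_r$ lie between $L_{\nu_0}(\beta+\eta)$ and $L_{\nu_0}(\beta)$. Let $\eta\to0$. The last assertion follows from Lemma 2.2. □

In contrast, $e_r(\boldsymbol A(\ell,k))=0$ for $r\ge m+1$ by [13, Theorem 4.3]. Next we show that a jump of at least this size occurs however unbalanced $\ell$ and $k-\ell$ are.

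**Lemma 6.3.** If $m=\min\{\ell,k-\ell\}\ge1$, then $e_r(\boldsymbol A(\ell,k))\ge e_r(\boldsymbol A(m,2m))$.

Proof. Flipping all arguments if necessary, assume $\ell=m$. Let $rank(\boldsymbol B)\le r$ and $\gamma=\sqrt{(k-m)/m}$. Choose a uniformly random set $S$ of $2m$ coordinates. Form $\boldsymbol B^S$ by setting the other arguments of $\boldsymbol B$ to zero and multiplying the entry at $x$ by $\gamma^{|x|-m}$. This operation does not increase rank, and it maps $\boldsymbol A(m,k)$ to $\boldsymbol A(m,2m)$. Hence

$$\mathbb E\,\|\boldsymbol A(m,2m)-\boldsymbol B^S\|^2=\sum_{x\in\{0,1\}^k}g_{|x|}\,\big(\boldsymbol A_x(m,k)-\boldsymbol B_x\big)^2,\qquad g_t=\gamma^{2(t-m)}\binom{2m}t\Big/\binom kt .$$

For $t<2m$ the ratio $g_{t+1}/g_t=\gamma^2(2m-t)/(k-t)$ is nonincreasing, and it equals one at $t=m$. For $t>2m$ we have $g_t=0$. Therefore

$$g_t\le g_m=\|\boldsymbol A(m,2m)\|^2/\|\boldsymbol A(m,k)\|^2\quad\text{for all }t.$$

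So for some $S$ the relative error of $\boldsymbol B^S$ is at most that of $\boldsymbol B$. □

**Theorem 6.4** (Lower bound for all ℓ and k)**.** For every $\eta>0$ there is $C_\eta$ such that, if $m=\min\{\ell,k-\ell\}\ge2$ and $0\le r\le m-C_\eta\sqrt{m\ln m}$, then

$$e_r(\boldsymbol A(\ell,k))\ \ge\ \frac2\pi\arcsin\Big(1-\frac r{2m}\Big)-\eta\ \ge\ \frac13-\eta .$$

Proof. By Lemma 6.3 we may take $k=2m$. Choose $\eta'\in(0,1/2)$ such that $L_{\nu_0}(\beta+\eta')\ge L_{\nu_0}(\beta)-\eta/2$ for all $\beta\le1/2$. Apply Theorem 5.1 with $\eta'$ and $w=\sqrt{k\ln k}\le2\sqrt{m\ln m}$. A large $C_\eta$ forces $m$ to be large, so (8) and Lemma 6.1 finish the proof. □

The accuracy of the approximations in [13] is reported in the maximum norm. The error jumps in this norm too. The proof uses a Fejér kernel, in the spirit of Bernstein-type inequalities. For such an inequality for real exponential sums of one variable, see [3].

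**Theorem 6.5** (Lower bound for the maximum error)**.** There is an absolute constant $C$ such that, if $m=\min\{\ell,k-\ell\}\ge2$ and $\boldsymbol B$ is a real tensor of rank at most $m-C\sqrt{m\ln m}$, then

$$\max_x|\boldsymbol A_x(\ell,k)-\boldsymbol B_x|\ge1/9 .$$

Proof. By fixing $k-2m$ arguments we may assume $k=2m$ and $\ell=m$. Denote the maximum error by $\varepsilon$ and suppose $\varepsilon\le1$. Then $\|\boldsymbol B\|\le2\cdot2^{k/2}$.

Since $\pi L_{\nu_0}(1/2)=\pi/3>1$, we can fix $\delta\in(0,1/6)$ with $\pi L_{\nu_0}(1/2+3\delta)\ge1$. For $C$ large, Lemma 4.2 applies with this $\delta$ and $w=\sqrt{k\ln k}$. The set of $\theta\in[0,\pi]$ with $\sin^2(\theta/2)\in[y_1,1-y_2]$ then contains an interval $[\omega-\frac12,\omega+\frac12]$. We have

$$(1,e^{\mathrm i\theta})/\sqrt2=e^{\mathrm i\theta/2}\,\boldsymbol\varphi(\sin^2(\theta/2),-\pi/2),$$

and $z=0$ for this vector. Hence

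$$\Big|2^{-k}\sum_x\boldsymbol B_xe^{\mathrm i\theta(|x|-m)}\Big|\le2k^{-4}\qquad\text{for }|\theta-\omega|\le\tfrac12.\tag{9}$$

Let $f$ be the $2\pi$-periodic function equal to $\max\{1-2|\theta|,0\}$ on $[-\pi,\pi]$. Its Fourier coefficients $f_n$ are nonnegative, their sum is one, and $f_0=1/(4\pi)$. Since $1\le2\omega\le2\pi-1$, we have $\sum_nf_n\cos(2\omega n)=f(2\omega)=0$. Therefore

$$\sum_nf_n|\cos\omega n|\le\Big(\sum_nf_n\cos^2\omega n\Big)^{1/2}=\frac1{\sqrt2}.$$

Integrate the sum in (9) against $f(\theta-\omega)/(2\pi)$ and take real parts. This gives

$$\Big|2^{-k}\sum_x\boldsymbol B_x\,f_{|x|-m}\cos\big(\omega(|x|-m)\big)\Big|\le2k^{-4}f_0 .$$

Put $\mu=2^{-k}\binom km\ge1/(k+1)$. Write $\boldsymbol B$ as $\boldsymbol A(m,2m)$ plus the error. The first part contributes $\mu f_0$ to the expression inside the absolute value. The error contributes at most $\varepsilon\mu/\sqrt2$ in absolute value, since $\binom km$ is the largest binomial coefficient. Consequently

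$$\varepsilon\ge\frac{\sqrt2}{4\pi}\big(1-2(k+1)k^{-4}\big).$$

As $\sqrt2/(4\pi)>0.112>1/9$ and a large $C$ forces $k$ to be large, the theorem follows. □

## 7. TENSORS FOR NOISY INPUTS

We consider the noisy tensors $\boldsymbol N(\ell,k,p,q)$ of [13] with $p=q$. The entry of $\boldsymbol N(\ell,k,p,p)$ at $x$ is the expected value of $\boldsymbol A(\ell,k)$ after each bit of $x$ is flipped independently with probability $1-p$. The border rank is again at most $m+1$ [13, Corollary 5.6]. For $\ell/k\to1/2$, the expected number of flips decides whether the jump survives.

**Corollary 7.1.** Let $k\to\infty$, $\ell/k\to1/2$ and $r/k\to\beta\in(0,1/2)$. Let $1/2<p\le1$ and $k(1-p)\to\lambda\in[0,\infty]$.

(a) If $\lambda<\infty$, then $e_r(\boldsymbol N(\ell,k,p,p))\to L_{\nu_\lambda}(\beta)\ge e^{-4\lambda}/3$, where $\nu_\lambda$ has density proportional to $e^{-4\lambda y}/\sqrt{y(1-y)}$.

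(b) If $\lambda=\infty$, then $e_r(\boldsymbol N(\ell,k,p,p))\to0$.

Proof. Write $\boldsymbol N$ and $\boldsymbol A$ for the two tensors. The noise multiplies the coefficient of $\boldsymbol G_d$ by $(2p-1)^d$.

In case (a), $(2p-1)^{2d}-e^{-4\lambda d/k}\to0$ uniformly in $d$. By Lemma 6.1, the level distribution of $\boldsymbol N$ tends to $\nu_\lambda$. Also $\|\boldsymbol N\|\ge(e^{-2\lambda}-o(1))\|\boldsymbol A\|$. Flips preserve the norm, and more than $\sqrt k$ flips occur with probability $o(1)$. Discarding these outcomes therefore changes $\boldsymbol N$ by $o(\|\boldsymbol N\|)$. It leaves a symmetric tensor supported within $|\ell-k/2|+\sqrt k=o(k)$ of $k/2$. Theorem 5.1 and (8) give the limit, as in the proof of Theorem 6.2. The lower bound follows from $\nu_\lambda\ge e^{-4\lambda}\nu_0$.

In case (b), Lemma 6.1 shows that for large $k$ the levels $d\le r/2$ carry at least a fixed fraction $c>0$ of $\|\boldsymbol A\|^2$. Taking $r$ to be an integer and keeping the $r$ lowest levels gives $\tau_r(\boldsymbol N)\le(2p-1)^r/c\to0$. □

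## 8. CONCLUSIONS

We found the limiting error of the best real approximation of $\boldsymbol A(\ell,k)$ for $\ell/k\to1/2$. It follows an arcsine curve down to $1/3$ and then jumps to zero. For all $\ell$ and $k$, a fixed relative squared error below $1/3$, or an entrywise error below $1/9$, saves at most $O(\sqrt{m\ln m})$ of the $m+1$ real terms used in [13].

The results are asymptotic, and they give no information about tables as small as those of Minesweeper, where $k\le8$. Two questions remain open. We have not determined the error inside the window of width $O(\sqrt{m\ln m})$ below the border rank, so we do not know whether removing a single term already costs a constant error. When $\ell/k$ stays away from $1/2$, we have proved a lower bound but have not found the exact limit.
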